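# Sharp Limits of Bilinear Forecasting in Matrix-Variate Diffusion Index Models with Kronecker Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a target that is bilinear in latent matrix factors should be forecast by a bilinear function of the observed matrix. For separable factor and noise covariances, we find the exact trade-off, over all dimensions and factor strengths, between the best linear forecast and the best sum of $m$ bilinear forecasts. The worst-case loss is $1/e$ of the signal variance for one term, $1/(e^2-e)$ for two, and less than $1/(2m)$ in general. The extremal models have widely dispersed factor strengths, and the loss vanishes when all factors are strong. If the noise covariance is a sum of $K$ Kronecker products that can be diagonalized together with the signal, the worst-case loss has exact order $(\log m)^{2K-2}/m$. Without this alignment, two products can make the loss almost total for any $m$. We also obtain the sharp rank-one bound for tensors with separable covariances. Under Gaussian white noise and growth conditions, $\alpha$-PCA followed by rank-constrained least squares attains the population values in the matrix model.

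## 1 Introduction

Diffusion index forecasting compresses many predictors into a few estimated factors and regresses the target on them (Stock and Watson, 2002; Bai and Ng, 2006). When the predictors form a matrix, such as countries by indicators, matrix factor models keep the two modes distinct (Wang, Liu and Chen, 2019; Chen and Fan, 2023). Ma, Zhao, Zhang and Gao (2025) combine these ideas. Their target is a bilinear form $\alpha'F_t\beta$ in a latent factor matrix, plus an innovation. They estimate $F_t$ by $\alpha$-PCA, possibly after screening rows and columns, and fit a bilinear regression by the iteration of Chen, Xiao and Yang (2021). Hou, Gao and Tsay (2026) develop a theory of screening under weak loadings and treat both the bilinear and the unrestricted regression. In both papers, the factors within each mode have a common order of strength.

A correct specification for the latent factors need not be correct for their estimates. In a vector model this causes no difficulty, since measurement error only changes the coefficients of the best linear forecast. In a matrix model, a factor entry with row strength $a$ and column strength $b$ should be shrunk by $ab/(1+ab)$. This is not a row weight times a column weight, so a bilinear forecast cannot reproduce it. We therefore ask: *how much can a bilinear forecast lose when the bilinear model is exactly true, and how many bilinear terms repair the loss?* The question matters when factors differ in strength, as in the vector models of Bai and Ng (2023).

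Several literatures come close to it. Muti and Bourennane (2005) study mode-by-mode Wiener filters. Wong and Klute (2026) bound from below the cost of a product restriction in subspace reconstruction. The normal equation of our problem is of Sylvester type, and low-rank approximation of such equations has been studied extensively (Penzl, 2000; Kressner and Uschmajew, 2016; Beckermann and Townsend, 2017). Those estimates depend on a condition number or on spectral separation, and they become uninformative as the factor strengths spread apart. We are not aware of sharp bounds for these forecasts that hold uniformly over strengths.

This paper provides such bounds. Under separable covariances, Theorem 1 determines the closure of the set of possible accuracies of the best $m$-term forecast and the best linear forecast. Theorem 2 refines the one-term bound for a given number of factors. Theorem 3 shows, for Gaussian white noise and under growth conditions, that estimated forecasts attain these accuracies. Theorem 4 finds the exact rate for several aligned noise components and shows that no guarantee survives with two unaligned ones. Theorem 5 treats rank-one forecasts from tensors.

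The main step shows that, in the worst case, rank-constrained forecasting is equivalent to inscribing a staircase under a monotone curve. For one term, the resulting scalar problem is familiar from monopoly pricing, as are its constant $1/e$ and its extremal hyperbola (Bergemann and Schlag, 2008; Condorelli and Szentes, 2020). Jin and Li (2026) obtain bounds of order $1/(2L)$ for a related problem with $L$ prices. We prove the family of scalar inequalities that we need.

Section 2 describes the model and the forecasts. Section 3 states the results for separable covariances, and Section 4 gives the two extensions. Section 5 illustrates the bounds, and Section 6 concludes. All proofs are in the Appendix.

### 1.1 Notations

We write $\langle W,X\rangle=\operatorname{tr}(W'X)$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. A covariance matrix is *separable* if it is a Kronecker product $V\otimes U$. In the name $\alpha$-PCA, the letter $\alpha$ denotes a tuning parameter unrelated to the regression vector.

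## 2 Model and Methodology

The model of Ma et al. (2025) is

$$
X_t=RF_tC'+E_t,\qquad y_{t+h}=\alpha'F_t\beta+\varepsilon_{t+h}, \tag{1}
$$

where $X_t\in\mathbb R^{p\times q}$, $F_t\in\mathbb R^{k\times r}$, and $R$ and $C$ have full column rank. We scale the target so that the signal $\alpha'F_t\beta$ has variance one.

### 2.1 Forecasts of Rank $m$

The *skill* of the forecast $\langle W,X_t\rangle$ is its reduction in mean squared forecast error,

$$
S(W)=\mathbb E\,y_{t+h}^2-\mathbb E\big(y_{t+h}-\langle W,X_t\rangle\big)^2 .
$$

For an estimated $\widehat W$, the number $S(\widehat W)$ is the skill on an independent draw. Define

$$
\rho_m=\max_{\operatorname{rank}W\le m}S(W),\qquad \rho_\infty=\max_W S(W).
$$

Thus $\rho_m$ is the best skill of a sum of $m$ bilinear forecasts. It is also the best skill of an unrestricted regression on an $m\times m$ index $L_1'X_tL_2$, with $L_1$ and $L_2$ chosen optimally for the target.

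The procedure of Ma et al. always returns a coefficient matrix of rank at most one. This holds for every tuning parameter, number of factors, screening threshold and stopping rule. Its skill is therefore at most $\rho_1$.

### 2.2 Estimation

Let $\widehat P$ and $\widehat Q$ contain the leading $k$ and $r$ orthonormal eigenvectors of $\sum_{t\le T}X_tX_t'$ and $\sum_{t\le T}X_t'X_t$. Up to scale, $\widehat F_t=\widehat P'X_t\widehat Q$ is the $\alpha$-PCA estimator with tuning parameter zero. Set

$$
\widehat\Theta_m\in\underset{\operatorname{rank}\Theta\le m}{\arg\min}\ \sum_{t\le T}\big(y_{t+h}-\langle\Theta,\widehat F_t\rangle\big)^2,
\qquad \widehat W_m=\widehat P\widehat\Theta_m\widehat Q'. \tag{2}
$$

For $m=1$, this is the global solution of the least squares problem of Ma et al. For $m\ge\min(k,r)$, it is ordinary least squares on $\operatorname{vec}(\widehat F_t)$.

## 3 Theoretical Properties

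The population results use only second moments.

**Assumption 1.** *Moments.* The variables $\operatorname{vec}(F_t)$, $\operatorname{vec}(E_t)$ and $\varepsilon_{t+h}$ have mean zero and are mutually uncorrelated. Their second moments are finite and do not depend on $t$. Moreover, $\operatorname{Cov}(\operatorname{vec}F_t)=V_F\otimes U_F$, with $U_F$ and $V_F$ positive definite.

**Assumption 2.** *Separable noise.* $\operatorname{Cov}(\operatorname{vec}E_t)=V_E\otimes U_E$, with $U_E$ and $V_E$ positive definite.

These assumptions cover the matrix normal designs of Ma et al., but not in general their autoregressive designs. We use the standard simultaneous diagonalization of two Kronecker products (see Rakitsch et al., 2013). Write

$$
U_F^{1/2}R'U_E^{-1}RU_F^{1/2}=O_RAO_R',\qquad V_F^{1/2}C'V_E^{-1}CV_F^{1/2}=O_CBO_C',
$$

where $O_R$ and $O_C$ are orthogonal and $A$ and $B$ are diagonal. Their diagonal entries $a_1\ge\dots\ge a_k>0$ and $b_1\ge\dots\ge b_r>0$ are the row and column *strengths*. Put

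$$
Z_t=O_R'U_F^{-1/2}F_tV_F^{-1/2}O_C,\qquad u=O_R'U_F^{1/2}\alpha,\qquad v=O_C'V_F^{1/2}\beta .
$$

The signal equals $u'Z_tv$, and we may take $\|u\|=\|v\|=1$. Define

$$
\mu_i=u_i^2,\qquad \nu_j=v_j^2,\qquad w_{ij}=\frac{a_ib_j}{1+a_ib_j}.
$$

**Proposition 1.** *Under Assumptions 1–2,*

$$
\rho_m=\max_{\operatorname{rank}G\le m}\sum_{i,j}\mu_i\nu_j\Big(2G_{ij}-\frac{G_{ij}^2}{w_{ij}}\Big),\qquad \rho_\infty=\sum_{i,j}\mu_i\nu_jw_{ij}. \tag{3}
$$

*Furthermore, $\rho_m=\rho_\infty$ if and only if one of the sets $\{a_i:\mu_i>0\}$ and $\{b_j:\nu_j>0\}$ has at most $m$ distinct elements.*

The optimal forecast thus generically has rank $\min(k,r)$, although the true coefficient has rank one. The next bound is a rank-one case of the known Zolotarev-type estimates (Beckermann and Townsend, 2017). It shows where a large loss can occur.

**Proposition 2.** *Under Assumptions 1–2, let*

$$
\chi=\frac{(1+a_1b_1)(1+a_kb_r)}{(1+a_1b_r)(1+a_kb_1)},\qquad \zeta=\frac{\sqrt\chi-1}{\sqrt\chi+1}.
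$$

*Then $\rho_\infty-\rho_1\le\zeta^2\rho_\infty$, and $1\le\chi\le\min\{a_1/a_k,\ b_1/b_r,\ 1+1/(a_kb_r)\}$.*

**Remark 1.** For pervasive factors with $a_kb_r\asymp pq$, the loss is $O((pq)^{-2})$. A substantial loss requires unequal strengths in both modes, and some factor entry must fail to dominate its noise.

To obtain bounds free of $\chi$, call a left-continuous nonincreasing function $\psi:(0,1]\to[0,1]$ a *profile*. With $x_0=0$, define

$$
J_m(\psi)=\sup_{0<x_1\le\dots\le x_m\le1}\ \sum_{l=1}^m(x_l-x_{l-1})\psi(x_l),\qquad J_\infty(\psi)=\int_0^1\psi(x)\,dx .
$$

The sum is the area of the union of the rectangles $[0,x_l]\times[0,\psi(x_l)]$. Let $\bar\mu_i=\mu_1+\dots+\mu_i$. The *profile of a model* equals $\sum_j\nu_jw_{ij}$ on $(\bar\mu_{i-1},\bar\mu_i]$.

**Proposition 3.** *Let $m\ge1$.*

*(i) Under Assumptions 1–2, a model with profile $\psi$ satisfies $\rho_m\ge J_m(\psi)$ and $\rho_\infty=J_\infty(\psi)$.*

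*(ii) For every profile $\psi$, there is a sequence of models satisfying Assumptions 1–2, with white noise, along which $(\rho_m,\rho_\infty)\to(J_m(\psi),J_\infty(\psi))$. If $\psi$ has $d$ steps and the first has height one, then $k=r=d$ suffices.*

Now let $\mathsf U_1,\mathsf U_2,\dots$ be independent uniform variables on $(0,1)$. For $\theta>0$ and $t\ge0$, put

$$
N_\theta(t)=\sum_{n\ge0}\theta^n\,\mathbb P(\mathsf U_1+\dots+\mathsf U_n\le t)=\sum_{j=0}^{\lfloor t\rfloor}\frac{\{-\theta(t-j)\}^j}{j!}\,e^{\theta(t-j)}. \tag{4}
$$

This is the function in Erlang's (1909) waiting-time formula. In particular, $N_1(m)$ is the expected number of uniform variables needed for their sum to exceed $m$. Define

$$
\Phi_m(s)=\inf_{\theta>0}\Big\{\theta s+\frac1{N_\theta(m)}\Big\},\qquad 0\le s\le1 .
$$

**Theorem 1.** *Fix $m\ge1$. Over all models satisfying Assumptions 1–2, in all dimensions, the closure of the set of pairs $(\rho_m,\rho_\infty)$ is*

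$$
\{(s,s^*):\ 0\le s\le1,\ \ s\le s^*\le\Phi_m(s)\}.
$$

*Models with white noise give the same closure. Moreover,*

$$
\sup\,(\rho_\infty-\rho_m)=\frac1{N_1(m)}\in\Big[\frac1{2m+2},\frac1{2m}\Big),\qquad \sup\,\frac{\rho_\infty}{\rho_m}=\infty .
$$

For $m=1$, the frontier is $\rho_\infty\le\rho_1\{1+\log(1/\rho_1)\}$. It can be sharpened when the number of factors is given.

**Theorem 2.** *Under Assumptions 1–2, with $d=\min(k,r)\ge2$,*

$$
\rho_\infty\le\rho_1\big\{d-(d-1)\rho_1^{1/(d-1)}\big\}.
$$

*Every point of this curve is approached by models with the given $(k,r)$. The supremum of $\rho_\infty-\rho_1$ over such models is $(1-1/d)^d$.*

**Remark 2.** Theorem 1 also gives a sharp bound for Sylvester equations. Let $U$ and $V$ be positive definite, let $UW_*+W_*V=fg'$, and write $\|W\|_{\mathcal L}^2=\langle W,UW+WV\rangle$. Take $U_F=U$, $V_E=V$, $\alpha=U^{-1}f$ and $\beta=g$, and let $R,C,V_F,U_E$ be identities. After rescaling, the theorem yields

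$$
\min_{\operatorname{rank}W\le m}\|W_*-W\|_{\mathcal L}^2\le\frac{(f'U^{-1}f)\,\|g\|^2}{N_1(m)} .
$$

The constant is the best one valid for all spectra.

We next let the model depend on $T$ and consider the estimator (2).

**Assumption 3.** *Sampling.* The numbers $k$ and $r$ are fixed and known, and the following hold as $T\to\infty$.

1. The entries of $E_1,\dots,E_T$ are independent $\mathcal N(0,1)$ variables, independent of the factors and innovations.
2. With $z_t=\operatorname{vec}Z_t$, we have $T^{-1}\sum_t z_tz_t'\to_pI$, $\ T^{-1}\sum_t z_t\varepsilon_{t+h}\to_p0$ and $T^{-1}\sum_t\varepsilon_{t+h}^2=O_p(1)$.
3. With $\ell=\min(a_kb_1,a_1b_r)$, we have $p+q=O(T)$ and $pq/(T\ell^2)\to0$.

**Theorem 3.** *Under Assumptions 1–3, $S(\widehat W_m)=\rho_m+o_p(1)$ for every $m$.*

**Remark 3.** The strength $a_kb_r$ of the weakest entry may tend to zero. A weak row loading is learned through the strongest column, and a weak column loading through the strongest row. Both loading spaces can therefore be estimated consistently while some entries of $F_t$ remain buried in noise. Under these assumptions, row and column screening cannot improve the limiting skill of the bilinear least squares forecast. Dropping the rank restriction gains $\rho_\infty-\rho_1$.

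## 4 Two Extensions

### 4.1 Several Noise Components

Suppose that Assumption 2 is replaced by

$$
\operatorname{Cov}(\operatorname{vec}E_t)=\sum_{l=1}^KV_l\otimes U_l,\qquad U_l,\ V_l\ \text{positive definite}. \tag{5}
$$

Call the model *aligned* if one congruence diagonalizes $RU_FR',U_1,\dots,U_K$, and another diagonalizes $CV_FC',V_1,\dots,V_K$. Alignment is automatic for $K=1$. It also holds, for example, when the matrices in each list commute.

**Theorem 4.** *Suppose that Assumption 1 and (5) hold, with $K\ge2$ fixed.*

*(i) There is $c_K>0$ such that, for all $m\ge2$, the supremum over aligned models of all dimensions satisfies*

$$
c_K\frac{(\log m)^{2K-2}}m\ \le\ \sup\,(\rho_\infty-\rho_m)\ \le\ \frac{\lceil\log_2m\rceil^{2K-2}+K-1}{m}.
$$

*(ii) Without alignment, $\sup(\rho_\infty-\rho_m)=1$ for every $m\ge1$. This holds even with $k=r=1$ and uncorrelated noise entries.*

**Remark 4.** Each further aligned component costs two logarithms. A second unaligned component removes every guarantee that is uniform over the model parameters. The upper bound uses the dyadic decomposition of multidimensional divide-and-conquer (Bentley, 1980). Part (ii) was suggested by the intersection of two nest algebras that contains no nonzero operator of finite rank (Katavolos and Power, 1997), although our example is elementary.

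### 4.2 Tensor-Valued Predictors

For $D\ge2$, consider

$$
\mathcal X_t=\mathcal F_t\times_1R_1\cdots\times_DR_D+\mathcal E_t,\qquad y_{t+h}=\langle\alpha_1\circ\dots\circ\alpha_D,\mathcal F_t\rangle+\varepsilon_{t+h}.
$$

The loadings have full column rank, and the signal has variance one. Let $\rho_1$ be the best skill of a rank-one coefficient tensor.

**Theorem 5.** *Suppose that Assumptions 1–2 hold with Kronecker products of $D$ positive definite matrices. Then*

$$
\rho_\infty\le\rho_1\sum_{j=0}^{D-1}\frac{\{\log(1/\rho_1)\}^j}{j!},
$$

*and every point of this curve is approached by such models.*

The worst-case loss is therefore $(1+\sqrt2)e^{-\sqrt2}\approx0.587$ for $D=3$, and it tends to one as $D\to\infty$.

## 5 Illustration

Table 1 evaluates the constants of Theorem 1. No simulation is involved.

**Table 1.** Worst-case loss under separable covariances, as a share of the signal variance.

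| $m$ | $N_1(m)$ | $\sup(\rho_\infty-\rho_m)$ |
|---|---|---|
| 1 | $e$ | 0.368 |
| 2 | $e^2-e$ | 0.214 |
| 3 | $e^3-2e^2+e/2$ | 0.150 |
| 4 | $e^4-3e^3+2e^2-e/6$ | 0.115 |

For the factor dimensions $(3,2)$ and $(6,5)$ used by Ma et al., Theorem 2 gives worst-case losses of $0.250$ and $0.328$. These are bounds over models, and they are not estimates for their data.

As a high-dimensional example, take $p=q=T=n$ and $k=r=2$, with

$$
(a_1,a_2)=(b_1,b_2)=(n,\ n^{-1/4}),\qquad \mu=\nu=(1/2,1/2).
$$

Let the standardized factors, the noise and the innovations be independent standard Gaussian variables. Then $\ell=n^{3/4}$, so Assumption 3 holds. Three of the $w_{ij}$ tend to one, while $w_{22}\to0$. The proof of Proposition 3(ii) and Theorem 3 give

$$
S(\widehat W_1)\to_p\tfrac12,\qquad S(\widehat W_2)\to_p\tfrac34 .
$$

To avoid the one noisy entry, the bilinear forecast must give up a whole row or column. Its error in predicting the signal is twice the optimal error in the limit.

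## 6 Conclusion and Discussion

Bilinearity in the latent factors does not carry over to the optimal forecast. Under separable covariances the resulting loss has an exact frontier. A suitably chosen $m\times m$ index loses less than $1/(2m)$ of the signal variance, however many factors there are. This rate survives, up to logarithms, under a fixed number of aligned noise components, and it fails under two unaligned ones. With few factors of unequal strength, Theorem 3 supports regressing on all entries of the estimated factor matrix.

Three questions remain open here: the exact constant for general $m$ with a given number of factors, the rate for sums of $m$ rank-one tensors, and sampling theory under dependent noise. Theorem 3 concerns the global solution of (2), and we do not claim that alternating least squares finds it.

## Appendix: Proofs

### A.1 Proof of Proposition 1

The matrix $P=U_E^{-1/2}RU_F^{1/2}O_RA^{-1/2}$ has orthonormal columns, as does its column counterpart $Q$. We have

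$$
U_E^{-1/2}X_tV_E^{-1/2}=PA^{1/2}Z_tB^{1/2}Q'+\text{white noise}.
$$

Complete $P$ and $Q$ to orthogonal matrices, and rescale rows and columns. This gives invertible $M_R$ and $M_C$ such that $M_RX_tM_C'$ is $Z_t$, padded with zeros, plus a noise matrix with uncorrelated entries. In the leading $k\times r$ block, the noise variances are $\sigma_{ij}^2=1/(a_ib_j)$. The transformation preserves the rank of a coefficient matrix.

Let $\Theta$ be a coefficient matrix in these coordinates. Set to zero its rows and columns outside the leading block, and those with $u_i=0$ or $v_j=0$. This neither raises the rank nor lowers the skill. Writing $\Theta_{ij}=u_iv_jG_{ij}$, the skill becomes

$$
\sum_{i,j}\mu_i\nu_j\{2G_{ij}-(1+\sigma_{ij}^2)G_{ij}^2\}
=\sum_{i,j}\mu_i\nu_jw_{ij}-\sum_{i,j}\mu_i\nu_j\frac{(G_{ij}-w_{ij})^2}{w_{ij}}, \tag{6}
$$

where $w_{ij}=1/(1+\sigma_{ij}^2)$. This proves (3).

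By (6), $\rho_m=\rho_\infty$ exactly when $(w_{ij})$, restricted to indices of positive weight, has rank at most $m$. Since $w_{ij}=a_i/(a_i+1/b_j)$, Cauchy's determinant formula shows that this rank is the smaller of the two numbers of distinct strengths. ∎

We repeatedly use the following consequence of (3):

$$
\operatorname{rank}G\le m\ \text{ and }\ 0\le G_{ij}\le w_{ij}\ \text{ for all }i,j\quad\Longrightarrow\quad\rho_m\ge\sum_{i,j}\mu_i\nu_jG_{ij}. \tag{7}
$$

Any strengths and weights can be realized with white noise. Take $R=A^{1/2}$, $C=B^{1/2}$, identity covariances, $\alpha_i=\sqrt{\mu_i}$ and $\beta_j=\sqrt{\nu_j}$.

### A.2 Proof of Proposition 2

Let $M$ be the $2\times2$ matrix of values $1+ab$ for $a\in\{a_1,a_k\}$ and $b\in\{b_1,b_r\}$. Its cross-ratio is $\chi=\{(1+\zeta)/(1-\zeta)\}^2$. Hence there are positive diagonal matrices $D_1,D_2$ with

$$
M=D_1\begin{pmatrix}1+\zeta&1-\zeta\\1-\zeta&1+\zeta\end{pmatrix}D_2 .
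$$

Writing each strength as a convex combination of the extreme ones gives $1+a_ib_j=\lambda_i'M\kappa_j$, with probability vectors $\lambda_i$ and $\kappa_j$. Define the rank-one matrix

$$
G_{ij}=\frac{a_i}{\mathbf 1'D_1\lambda_i}\cdot\frac{b_j}{\mathbf 1'D_2\kappa_j}.
$$

Then $G_{ij}/w_{ij}$ is a convex combination of $1+\zeta$ and $1-\zeta$. By (6), the loss is at most $\zeta^2\rho_\infty$.

The numerator of $\chi$ exceeds its denominator by $(a_1-a_k)(b_1-b_r)\ge0$. Next, $\chi\le(1+a_1b_1)/(1+a_kb_1)\le a_1/a_k$, and symmetrically $\chi\le b_1/b_r$. The last bound follows from $(1+a_1b_1)a_kb_r\le(1+a_1b_r)(1+a_kb_1)$. ∎

### A.3 Proof of Proposition 3

**Lemma 1.** *In (3), fix positive weights and let $w_{ij}\in(0,1)$ converge to the indicator of a set $\Lambda$. Then $\rho_\infty\to\sum_\Lambda\mu_i\nu_j$. There is a matrix $G$ of rank at most $m$, vanishing outside $\Lambda$, such that*

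$$
\limsup\rho_m\le\sum_{i,j}\mu_i\nu_j(2G_{ij}-G_{ij}^2)\le\sum_{G_{ij}\ne0}\mu_i\nu_j .
$$

*The same holds for tensors of rank at most one.*

*Proof.* A maximizer in (3) has nonnegative value. The Cauchy–Schwarz inequality then gives $\sum\mu_i\nu_jG_{ij}^2/w_{ij}\le4$. The maximizers are thus bounded, and their entries outside $\Lambda$ tend to zero. Choose a convergent subsequence along which $\rho_m$ tends to its upper limit. The rank constraint is closed, and $2g-g^2/w\le2g-g^2\le1$. ∎

*Part (i).* The identity for $\rho_\infty$ follows from (3). In $J_m(\psi)$, moving each $x_l$ to the right end of its step enlarges its rectangle. We may therefore take $x_l=\bar\mu_{i_l}$, with $0=i_0\le i_1\le\dots\le i_m$.

Put $G_{ij}=w_{i_lj}$ for $i_{l-1}<i\le i_l$, and $G_{ij}=0$ for $i>i_m$. This matrix has rank at most $m$. Since $w_{ij}$ is nonincreasing in $i$, (7) applies and gives $\rho_m\ge\sum_l(x_l-x_{l-1})\psi(x_l)$.

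*Part (ii).* Both $J_m$ and $J_\infty$ are 1-Lipschitz in the supremum norm, and $\lfloor n\psi\rfloor/n$ is a step profile. It suffices to treat a profile with heights $h_1>\dots>h_d$ and positive step widths $\mu_1,\dots,\mu_d$.

Set $h_0=1$ and $h_{d+1}=0$. Label the columns by $j=0,\dots,d$, give them weights $\nu_j=h_j-h_{j+1}$, and delete those of weight zero. If $h_1=1$, at most $d$ columns remain. Take $a_i=L^{-2i}$ and $b_j=L^{2j+1}$; the order of the column labels is immaterial. As $L\to\infty$, we have $w_{ij}\to\mathbf 1\{j\ge i\}$. The model profiles converge uniformly to $\psi$. By (i), $\rho_\infty\to J_\infty(\psi)$ and $\liminf\rho_m\ge J_m(\psi)$.

For the reverse inequality, take $G$ from Lemma 1. We use a finite version of the decomposition of finite-rank triangular operators (Erdos, 1968). Call a row a *pivot* if it is not in the span of the later rows. There are $n\le m$ pivots, say $i_1<\dots<i_n$, and all rows after $i_n$ vanish.

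With $i_0=0$, a row $i\in(i_{l-1},i_l]$ lies in the span of rows $i_l,\dots,d$. It is therefore supported on the columns $j\ge i_l$, whose total weight is $h_{i_l}$. Hence

$$
\sum_{G_{ij}\ne0}\mu_i\nu_j\le\sum_{l=1}^n(\bar\mu_{i_l}-\bar\mu_{i_{l-1}})h_{i_l}\le J_m(\psi).
$$

Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 1

Write $N=N_\theta$, and set $N(t)=0$ for $t<0$. The series in (4) converges locally uniformly, since its $n$th term is at most $(\theta t)^n/n!$. Thus $N$ is continuous and strictly increasing on $[0,\infty)$, with $N(0)=1$. Conditioning on $\mathsf U_1$ gives $N(t)=1+\theta\int_{t-1}^tN$. Therefore

$$
N'(t)=\theta\{N(t)-N(t-1)\},\qquad t>0,\ t\ne1. \tag{8}
$$

The finite sum in (4) is continuous and solves the same initial value problem, which verifies that formula.

**Lemma 2.** *Let $\delta=1/N_\theta(m)$. Every profile satisfies $J_\infty(\psi)\le\theta J_m(\psi)+\delta$. Equality holds for a profile $\psi_\theta$ such that $J_m(\psi_\theta)$ is continuous in $\theta$ and at least $\delta$.*

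*Proof.* **The inequality.** Put $x(t)=\delta N(t)$ for $t\le m$. For $\tau\in(0,1)$, use the corners $x_l=x(\tau+l-1)$, noting that $x_0=0$. By (8),

$$
\theta\int_0^1\sum_{l=1}^m(x_l-x_{l-1})\psi(x_l)\,d\tau=\int_0^mx'(t)\psi(x(t))\,dt=\int_\delta^1\psi . \tag{9}
$$

The left side is at most $\theta J_m(\psi)$, and $\int_0^\delta\psi\le\delta$.

**The extremal profile.** Put $z(t)=x(m-t)$ for $t\ge0$, so that $z(t)=0$ for $t>m$. Define $\psi_\theta=1$ on $(0,\delta]$, and $\psi_\theta(x(t))=z(t)$ for $0\le t\le m$.

A corner to the left of $\delta$ can be moved to $\delta$ without loss. Thus $J_m(\psi_\theta)$ is the maximum, over ordered points of $[0,m]^m$, of

$$
H(t_1,\dots,t_m)=\sum_{l=1}^m(x_l-x_{l-1})z_l .
$$

Here $x_l=x(t_l)$, $z_l=z(t_l)$ and $x_0=z_{m+1}=0$. We maximize $H$ over the whole cube by sliding along a family of stationary points, as in the method of fields of extremals.

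When $t_l$ is not an integer,

$$
\partial_lH=x'(t_l)(z_l-z_{l+1})+z'(t_l)(x_l-x_{l-1}).
$$

By (8), $x'(t_l)=\theta f_l$ and $z'(t_l)=-\theta g_l$, where $f_l=x(t_l)-x(t_l-1)>0$ and $g_l=z(t_l)-z(t_l+1)>0$. Substitution gives

$$
\partial_lH=\theta f_l\{z(t_l+1)-z_{l+1}\}+\theta g_l\{x_{l-1}-x(t_l-1)\}. \tag{10}
$$

Let $\tau_l=t_l-l+1$. The monotonicity of $x$ and $z$ yields two sign rules.

- If $\tau_l=\max_j\tau_j>0$, both braces in (10) are nonpositive. For $l=m$, this uses $z(t_m+1)=0$.
- If $\tau_l=\min_j\tau_j<1$, both braces are nonnegative. For $l=1$, this uses $x(t_1-1)=0$.

Start from any point of the cube. Replace each $\tau_l$ by $\min(\tau_l,c)$, and lower $c$ from $m$ to $0$. Then replace each resulting $\tau_l$ by $\max(\tau_l,c)$, and raise $c$ from $-m$ to $0$. Both paths stay in the cube, and $H$ is continuous and piecewise continuously differentiable along them. Only maximal coordinates move on the first path, and only minimal ones move on the second. By the sign rules, $H$ never decreases. Hence its maximum is $H(0,1,\dots,m-1)$.

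When all $\tau_l$ equal some $\tau\in(0,1)$, both rules apply and the gradient vanishes. By continuity, every staircase used in (9) is then optimal for $\psi_\theta$. Therefore

$$
\theta J_m(\psi_\theta)=\int_\delta^1\psi_\theta=J_\infty(\psi_\theta)-\delta .
$$

Finally, $H(0,\dots,m-1)$ is continuous in $\theta$ by (4), and its first term equals $\delta$. ∎

Proposition 3(i) and Lemma 2 give $\rho_m\le\rho_\infty\le\Phi_m(\rho_m)$. The stated region is closed, since it is an intersection of closed half-planes. By Proposition 3(ii), it remains to represent each of its points as $(J_m(\psi),J_\infty(\psi))$.

Constant profiles give the diagonal. Also $\Phi_m(0)=0$, because $N_\theta(m)\ge e^\theta$. So let $0<s<s^*\le\Phi_m(s)$, and write $(s_\theta,s_\theta^*)$ for the pair belonging to $\psi_\theta$. The ratio

$$
s^*_\theta/s_\theta=\theta+\delta/s_\theta
$$

is continuous and tends to infinity with $\theta$. It tends to one as $\theta\to0$, since $\delta\le s_\theta\le1$ and $\delta\to1$. Hence $(s,s^*)=c\,(s_\theta,s^*_\theta)$ for some $\theta$ and some $c>0$. Then $c\delta=s^*-\theta s\le\delta$, so $c\le1$. The profile $c\psi_\theta$ represents the given point.

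This also shows that $\rho_\infty/\rho_m$ is unbounded. Taking $\theta=1$ gives the worst-case loss $1/N_1(m)$. By Wald's identity, $N_1(m)/2$ is the expectation of the first partial sum that exceeds $m$, and so it lies in $(m,m+1]$. ∎

### A.5 Proof of Theorem 2

After transposing if necessary, assume $k=d$. Write $s=\rho_1\in(0,1)$. Proposition 3(i) gives $x\psi(x)\le s$ for all $x$. Put $c_i=\max(\bar\mu_i,s)$, so that $c_d=1$.

We have $\int_0^{c_1}\psi\le s$. This follows from $\psi\le1$ if $c_1=s$, and otherwise from the constancy of $\psi$ on $(0,c_1]$. On each nonempty interval $(c_{i-1},c_i]$, the profile is constant and at most $s/c_i$. The arithmetic–geometric mean inequality now gives

$$
\rho_\infty\le s+s\sum_{i=2}^d\Big(1-\frac{c_{i-1}}{c_i}\Big)\le s+(d-1)s\big(1-c_1^{1/(d-1)}\big).
$$

Since $c_1\ge s$, the bound follows.

For sharpness, put $c=s^{1/(d-1)}$. Take the profile whose $i$th step has height $c^{i-1}$ and right endpoint $c^{d-i}$. It has $J_1=s$ and $J_\infty=s+(d-1)s(1-c)$. Apply Proposition 3(ii), adding factors of weight zero if $k\ne r$. The loss $(d-1)c^{d-1}(1-c)$ is largest at $c=1-1/d$, where it equals $(1-1/d)^d$. ∎

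### A.6 Proof of Theorem 3

**Step 1: loading spaces.** Bounds of this kind are known (Cai and Zhang, 2018), and we include a short argument. Write

$$
\mathbf X=[X_1,\dots,X_T]=P\mathbf S+\mathbf E,
$$

where the blocks of $\mathbf S$ are $A^{1/2}Z_tB^{1/2}Q'$. Keeping only the first column of each $Z_t$, Assumption 3 gives $\mathbf S\mathbf S'\succeq(T\ell/2)I$ with probability tending to one. On this event, let the $k$ columns of $O$ be an orthonormal basis of the row space of $\mathbf S$. Set

$$
\eta=2\|\mathbf EO\|^2+\|\mathbf E\mathbf E'-qTI\| .
$$

The first term is $O_p(p)$ by independence. The second is $O_p(p+\sqrt{pqT})$ by the standard bound for a $p\times qT$ Gaussian matrix (Vershynin, 2018, Theorem 4.6.1). Assumption 3 therefore implies $\eta=o_p(T\ell)$.

For a unit vector $x$,

$$
2|x'P\mathbf S\mathbf E'x|\le\tfrac12\|\mathbf S'P'x\|^2+2\|\mathbf EO\|^2 .
$$

Hence $M=\mathbf X\mathbf X'-qTI+\eta I$ satisfies

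$$
\tfrac12P\mathbf S\mathbf S'P'\preceq M\preceq\tfrac32P\mathbf S\mathbf S'P'+2\eta I .
$$

The columns of $\widehat P$ are leading eigenvectors of $M$, so the lower bound gives $M\succeq(T\ell/4)\widehat P\widehat P'$. For unit vectors $x$ with $P'x=0$, the upper bound then gives $\|\widehat P'x\|^2\le8\eta/(T\ell)$.

Consequently, $\widetilde P=\widehat P(P'\widehat P)^{-1}$ exists with probability tending to one. It satisfies $P'\widetilde P=I$ and $\|\widetilde P-P\|=o_p(1)$. Define $\widetilde Q$ in the same way.

**Step 2: regression moments.** Replacing $\widehat P,\widehat Q$ by $\widetilde P,\widetilde Q$ leaves the class of forecasts in (2) unchanged. Let $\xi_t$ be the vector with entries

$$
\frac{(\widetilde P'X_t\widetilde Q)_{ij}}{\sqrt{1+a_ib_j}}=\sqrt{w_{ij}}\,Z_{t,ij}+\sqrt{1-w_{ij}}\,(\widetilde P'E_t\widetilde Q)_{ij},
$$

and let $\xi_t^0$ be the same vector formed with $P$ and $Q$. We claim that

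$$
\sup_{\|x\|=\|z\|=1}T^{-1}\sum_t(x'E_tz)^2=O_p(1).
$$

The supremum is at most four times the maximum over two $1/4$-nets, which contain at most $9^{p+q}$ pairs. Each pair gives a $\chi_T^2/T$ variable, and $\mathbb P(\chi^2_T>cT)\le2^{T/2}e^{-cT/4}$. Since $p+q=O(T)$, a union bound proves the claim.

With Step 1, this gives $T^{-1}\sum_t\|\xi_t-\xi_t^0\|^2=o_p(1)$. Let $\gamma$ have entries $u_iv_j\sqrt{w_{ij}}$, so that $\|\gamma\|\le1$. Assumption 3 yields

$$
T^{-1}\sum_t\xi_t\xi_t'=I+o_p(1),\qquad T^{-1}\sum_t\xi_ty_{t+h}=\gamma+o_p(1),
$$

first with $\xi^0_t$ in place of $\xi_t$, and then as stated by the Cauchy–Schwarz inequality. On an independent draw, the corresponding population moments are $I+o_p(1)$ and $\gamma$.

**Step 3: skill.** In these coordinates, the admissible coefficient vectors $\vartheta$ form a nonrandom closed cone. By (3), the maximum of $2\vartheta'\gamma-\|\vartheta\|^2$ over this cone is $\rho_m$. Comparison with $\vartheta=0$ shows that its maximizers and the least squares solutions have norm at most three, with probability tending to one. On that ball, both the sample reduction in mean squared error and the true skill equal $2\vartheta'\gamma-\|\vartheta\|^2+o_p(1)$ uniformly. The result follows. ∎

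### A.7 Proof of Theorem 4

Let $M_R$ give the row congruence of an aligned model. The matrix $M_RRU_F^{1/2}$ has orthogonal rows and rank $k$, so exactly $k$ of its rows are nonzero. After permutation and rescaling, they form an orthogonal matrix. The same holds in the column mode. The derivation of (6) therefore applies, and (3) and (7) hold with

$$
w_{ij}=\Big(1+\sum_{l=1}^Kf_{il}g_{jl}\Big)^{-1},\qquad f_{il},\ g_{jl}>0 .
$$

**Upper bound in (i).** Take independent indices $\mathsf i\sim\mu$ and $\mathsf j\sim\nu$, and independent standard exponential variables $\eta_0,\dots,\eta_K$. Define

$$
\mathsf s_l=\eta_0f_{\mathsf il},\qquad \mathsf t_l=\eta_l/g_{\mathsf jl},\qquad \mathcal D=\{\mathsf s_l<\mathsf t_l\text{ for all }l\}.
$$

The vectors $\mathsf s$ and $\mathsf t$ are independent, and their coordinates have no atoms. Also,

$$
\mathbb P(\mathcal D\mid\mathsf i=i,\mathsf j=j)=\mathbb E\exp\Big(-\eta_0\sum_lf_{il}g_{jl}\Big)=w_{ij}.
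$$

Call an event $\{\mathsf s\in\mathcal A,\ \mathsf t\in\mathcal B\}$ a rectangle. Given at most $m$ disjoint rectangles inside $\mathcal D$, let $G_{ij}$ be the conditional probability of their union. Then $\operatorname{rank}G\le m$ and $0\le G_{ij}\le w_{ij}$. By (7), $\rho_\infty-\rho_m$ is at most the probability of the part of $\mathcal D$ left uncovered.

Let $n=\lceil\log_2m\rceil$. For each $l<K$, divide the line into $2^n$ intervals that are equally likely for $\mathsf s_l$. Label them in increasing order by binary strings of length $n$. The variables $\mathsf s_l$ and $\mathsf t_l$ have the same label with probability $2^{-n}$. Discarding these ties costs at most $(K-1)/m$.

Outside the ties, $\mathsf s_l<\mathsf t_l$ means that the two labels share a prefix and then continue with 0 and 1, respectively. Specifying this prefix for every $l<K$ defines disjoint rectangles $\mathcal A_b\times\mathcal B_b$, with probabilities $\pi_b$. There are $n^{K-1}$ choices of prefix lengths. For each choice, the sets $\mathcal A_b$ are pairwise disjoint, and so are the sets $\mathcal B_b$. The Cauchy–Schwarz inequality gives

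$$
\sum_b\sqrt{\pi_b}\le n^{K-1}.
$$

Set $m_b=\lfloor m\sqrt{\pi_b}/n^{K-1}\rfloor$, so that $\sum_bm_b\le m$. Condition on a rectangle $b$ with $\pi_b>0$; the two vectors remain independent. Divide the line into $m_b+1$ intervals that are conditionally equally likely for $\mathsf s_K$. For each of the first $m_b$ intervals, take the subrectangle on which $\mathsf s_K$ lies in that interval and $\mathsf t_K$ lies in a later one.

These subrectangles are disjoint and lie in $\mathcal D$. Within rectangle $b$, they miss a point of $\mathcal D$ only if $\mathsf s_K$ and $\mathsf t_K$ share an interval. That event has conditional probability $1/(m_b+1)$. The uncovered probability is thus at most

$$
\frac{K-1}m+\sum_b\frac{\pi_b}{m_b+1}\le\frac{K-1}m+\frac{n^{K-1}}m\sum_b\sqrt{\pi_b}\le\frac{K-1+n^{2K-2}}m .
$$

**Lower bound in (i).** Now let $n$ be the least integer such that at least $2m$ positive integer $K$-tuples have product at most $n$. The number of such tuples is asymptotic to $n(\log n)^{K-1}/(K-1)!$. Hence $n\le C_Km/(\log m)^{K-1}$ for some constant $C_K$.

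Index rows and columns by $\{1,\dots,n\}^K$. Take identity loadings, identity factor covariances and uniform weights. Let $U_l=\operatorname{diag}(L^{2i_l})$ and $V_l=\operatorname{diag}(L^{-2j_l-1})$. This model is aligned. As $L\to\infty$, the matrix $(w_{ij})$ tends to $\Delta^{\otimes K}$, where $\Delta$ is the $n\times n$ upper triangular matrix of ones. Lemma 1 gives

$$
\liminf(\rho_\infty-\rho_m)\ge n^{-2K}\min_{\operatorname{rank}G\le m}\|\Delta^{\otimes K}-G\|_F^2 .
$$

The singular values of $\Delta/n$ are

$$
\Big\{2n\sin\frac{(2j-1)\pi}{4n+2}\Big\}^{-1}\ge\frac1{\pi j},\qquad j=1,\dots,n .
$$

Thus $(\Delta/n)^{\otimes K}$ has at least $2m$ singular values no smaller than $\pi^{-K}/n$. By the Eckart–Young theorem, the lower limit is at least $m\pi^{-2K}/n^2\ge c_K(\log m)^{2K-2}/m$.

**Part (ii).** Take a scalar factor of variance one, $\alpha=\beta=1$, and $R=C=\mathbf 1\in\mathbb R^n$. Let the noise entries be uncorrelated, with variances

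$$
\sigma_{ij}^2=\tfrac12\sqrt n\,(L^{i-j}+L^{j-i}).
$$

This covariance is a sum of two positive definite Kronecker products. Splitting one of them gives any larger $K$. With $\bar W=\sum_{i,j}W_{ij}$,

$$
S(W)=2\bar W-\bar W^2-\sum_{i,j}\sigma_{ij}^2W_{ij}^2 .
$$

The choice $W=I/(n+\sqrt n)$ gives $\rho_\infty\ge n/(n+\sqrt n)$.

A maximizer of rank at most $m$ satisfies $\sum\sigma_{ij}^2W_{ij}^2\le1$. As $L\to\infty$, these maximizers are bounded, and each limit point is diagonal with at most $m$ nonzero entries. Such a matrix satisfies $\sum_iW_{ii}^2\ge\bar W^2/m$. Hence

$$
\limsup_{L\to\infty}\rho_m\le\max_x\{2x-(1+\sqrt n/m)x^2\}=\frac m{m+\sqrt n}.
$$

Letting $n\to\infty$ proves the claim, since $0\le\rho_m\le\rho_\infty\le1$ in every model. ∎

### A.8 Proof of Theorem 5

Apply the transformation of Section A.1 in each mode. Then (3) and (7) hold with product weights and $w=\gamma/(1+\gamma)$, where $\gamma=\prod_da^{(d)}_{i_d}$. Order the strengths decreasingly in each mode.

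Fix $i=(i_1,\dots,i_{D-1})$ and put $\psi_i=\sum_j\mu_j^{(D)}w_{i,j}$. The rank-one tensor

$$
G_{j_1\dots j_D}=w_{i,j_D}\prod_{d<D}\mathbf 1\{j_d\le i_d\}
$$

lies between $0$ and $w$. Hence $\rho_1\ge\psi_i\prod_{d<D}\bar\mu^{(d)}_{i_d}$.

Choose each $i_d$ at random by requiring $\bar\mu^{(d)}_{i_d-1}<\mathsf U_d\le\bar\mu^{(d)}_{i_d}$. Then

$$
\rho_\infty=\mathbb E\psi_i\le\mathbb E\min\Big\{1,\frac{\rho_1}{\mathsf U_1\cdots\mathsf U_{D-1}}\Big\}=\mathbb P(\mathsf U_1\cdots\mathsf U_D\le\rho_1).
$$

The last expression is the upper tail of a Gamma$(D,1)$ variable at $\log(1/\rho_1)$, which is the stated bound.

For sharpness, fix $\tau>0$ and let $\eta_1,\dots,\eta_D$ be independent standard exponential variables. Index mode $d$ by $\{0,\dots,n\}$, with weights given by the law of $\min(n,\lfloor n\eta_d/\tau\rfloor)$. The indices that are at least $i$ have total weight $e^{-\tau i/n}$.

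Choose strengths with $\gamma=L^{2(i_1+\dots+i_D-n)+1}$. As $L\to\infty$, $w$ tends to the indicator of $\Lambda=\{\sum_di_d\ge n\}$. The support of a nonzero rank-one tensor is a product set. If that set lies in $\Lambda$, so does its coordinatewise minimum, and its weight is at most $e^{-\tau}$. The indicator of $\{i_1=n\}$ has limiting skill exactly $e^{-\tau}$. By Lemma 1,

$$
\rho_1\to e^{-\tau},\qquad \rho_\infty\to\mathbb P\Big(\sum_d\lfloor n\eta_d/\tau\rfloor\ge n\Big).
$$

As $n\to\infty$, this probability tends to $\mathbb P(\sum_d\eta_d\ge\tau)=e^{-\tau}\sum_{j<D}\tau^j/j!$. ∎
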